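# Adversarial Convex Body Chasing with a Dimension-Free Mesh

Claude

*Autonomous unpublished manuscript*

## Abstract

In the adversarial convex body chasing game, an Opponent walks for $T$ steps on a known graph with $n$ nodes, and a Player must move into the convex body attached to each visited node. Guan, Pan, Shishika and Tsiotras approximate the optimal policies on a mesh whose size is exponential in the dimension $d$. We remove this dependence when the cost is a fixed power $q\ge1$ of the Euclidean distance and the reachable sets are either unrestricted or Euclidean balls with a fixed relative feasibility margin. Using meshes with $(nT/\varepsilon)^{O(\varepsilon^{-1}\log^6(T/\varepsilon))}$ vertices, we compute a strategy whose worst-case cost is within a factor $1+\varepsilon$ of optimal, or below a prescribed floor $\zeta$. The number of projection-oracle calls and convex subproblems is polynomial in this size, in $d$, and in the logarithm of the diameter relative to $\zeta$. In high dimension, $n^{\Omega(1/\varepsilon)}$ oracle calls are necessary once $T$ is of order $1/\varepsilon$. For the $\ell_1$ cost, $n^{\Omega(T)}$ calls are necessary even for a $6/5$-approximation.

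## 1 Introduction

Convex body chasing (CBC) was introduced by Friedman and Linial [1]. A Player receives convex sets in $\mathbb R^d$ one at a time, moves into each, and pays the distance travelled. Performance is usually measured by the competitive ratio against the best path in hindsight. A finite ratio in every dimension was first obtained in [2], and the Euclidean ratio was reduced to $O(\min\{d,\sqrt{d\log T}\})$ in [3, 4]. The ratio necessarily grows with $d$ [1, 5].

Guan, Pan, Shishika and Tsiotras [6] proposed the adversarial CBC (aCBC) game, in which the requests follow a known graph and the benchmark is the min-max cost $C^*$. Their main result [6, Theorem 3 and Corollary 1] approximates $C^*$ to additive error $\varepsilon$ by backward induction on a mesh covering the state space. The initial spacing is $\varepsilon/((T+1)L_{v,1})$. Here $L_{v,1}=L_c\sum_{j=1}^T(1+L_\Theta)^j$, and $L_c,L_\Theta$ are Lipschitz constants of the cost and of the feasible sets. Such a mesh has exponentially many vertices in $d$, however sharply $L_{v,1}$ is estimated. Optimizing directly over the tree of Opponent paths avoids this, but the tree can have $n^{T+1}$ leaves.

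The same obstacle appears in multistage convex optimization. The bounds of [8, 9] for dual dynamic programming, including its robust form [7], are exponential in $d$. The dimension-free bounds of [10, 11], for deterministic and for strongly convex stochastic problems, are doubly exponential in $T$. Constant depth decision rules [12] are tractable, but optimize only within a restricted class of policies. Coester and Tudose [13] find near-optimal policies for Markov requests in time polynomial in the number of points of a finite metric space. We know of no earlier $(1+\varepsilon)$-approximation for the Euclidean aCBC game that is subexponential in both $d$ and $T$.

In this work we give one, for the costs $\|x-y\|_2^q$ and ball-shaped reachable sets with a fixed feasibility margin. We make three contributions.

1. Any sequence of convex sets presented at unit speed can be chased at mean speed nearly one, using only points that are short compositions of projections (Theorem 1).
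2. These points form a mesh of size independent of $d$ and, for fixed $\varepsilon$, quasi-polynomial in $n$ and $T$. A strategy with *relative* error $\varepsilon$, down to an arbitrarily small floor, can be computed on it (Theorem 3). No assumption on $L_\Theta$ is used.
3. In the projection-oracle model, the exponent $1/\varepsilon$ is optimal up to logarithmic factors, and the result cannot be extended to all the Lipschitz costs allowed in [6] (Theorem 4).

Several ingredients are classical. Lemma 4 is a discrete form of the stability estimate for Moreau's sweeping process [14]. We use it to count large steps, as in the perceptron argument [15], at geometrically spaced scales that are rebuilt in the spirit of [16]. Outer approximation by cuts comes from dual dynamic programming [7–9]. The lower bound combines the coordinate-by-coordinate requests of [1] with the hidden-direction argument used for oracle lower bounds on radii [18].

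Section 2 defines the game, and Section 3 collects two facts about its value functions. Section 4 presents the mesh, the algorithm and the error bound. Section 5 gives the lower bounds, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Problem Formulation

Throughout, $\|\cdot\|$ is the Euclidean norm. For a nonempty closed convex set $K$, we write $P_K$ for the projection onto $K$, and
$$K^r=\{x:\operatorname{dist}(x,K)\le r\}.$$

The Opponent moves on a directed graph with $n$ nodes, each having at least one out-neighbor. A *stage* is a pair $v=(t,i)$ of a time $t\in\{0,\dots,T\}$ and a node $i$. We write $v\to w$ if $w=(t+1,j)$ is a stage and $(i,j)$ is an edge. Each stage carries a body $Q_v$, and all data are known to both agents.

The Opponent picks an initial stage $v_0$, and the Player picks $x_0\in Q_{v_0}$ at no cost. At each time $t=1,\dots,T$, the Opponent picks $v_t$ with $v_{t-1}\to v_t$. The Player then picks $x_t\in Q_{v_t}\cap\mathcal R(x_{t-1})$ and pays $c(x_{t-1},x_t)$.

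**Assumption 1.** The bodies are nonempty, compact and convex. They lie in a set $\mathcal X\subset\mathbb R^d$ of diameter at most $D$.

**Assumption 2.** For some $q\ge1$ and $\rho>0$, we have $c(x,y)=\|x-y\|^q$ and $\mathcal R(x)=\{y\in\mathcal X:\|y-x\|\le\rho\}$.

**Assumption 3.** For some $\gamma\in(0,1]$, we have $\operatorname{dist}(x,Q_w)\le(1-\gamma)\rho$ whenever $v\to w$ and $x\in Q_v$.

Assumption 3 quantifies the strict feasibility required in [6, Assumption 4], which by compactness implies it for some $\gamma>0$. The game without a reachability constraint is the case $\rho=2D$, $\gamma=1/2$.

A *strategy* $\pi$ assigns a point $x_t\in Q_{v_t}$ to each path $(v_0,\dots,v_t)$. It is *$\rho'$-admissible* if all its steps have length at most $\rho'$. Its cost $C(\pi)$ is the maximum of $\sum_t\|x_t-x_{t-1}\|^q$ over complete paths. Let $C^*(\rho')$ be the least cost of a $\rho'$-admissible strategy, and put $C^*=C^*(\rho)$.

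**Problem 1.** Given $\varepsilon\in(0,1/2]$ and $\zeta>0$, find a $\rho$-admissible strategy of cost at most $\max\{(1+\varepsilon)C^*,\zeta\}$.

We work in real arithmetic. An *operation* is one of the following:

- a call to an oracle for some $P_{Q_v}$;
- a projection onto an explicit polyhedron, including the test for emptiness;
- a projection onto the sum of an explicit polyhedron and the set $\mathcal C$ in (2) below.

The last two are convex programs in $O(d)$ variables. For $q\in\{1,2\}$ they are second-order cone programs.

## 3 Optimal Value Functions

### 3.1 Backward Induction

Fix a speed limit $\rho'\in[(1-\gamma)\rho,\rho]$. Put $U_v=0$ for the stages at time $T$. For the other stages and $x\in Q_v$, put
$$U_v(x)=\max_{w:\,v\to w}\ \min\{\|x-y\|^q+U_w(y):\ y\in Q_w,\ \|x-y\|\le\rho'\}.\tag{1}$$
These functions are finite and lower semicontinuous, so the minima are attained. Backward induction gives
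$$C^*(\rho')=\max_{v_0}\min_{x\in Q_{v_0}}U_{v_0}(x).$$
In particular, $C^*$ is the value $U_0$ of [6]. Define
$$\mathcal U_v=\{(x,b):x\in Q_v,\ b\ge U_v(x)\},\qquad \mathcal C=\{(u,\beta):\|u\|\le\rho',\ \|u\|^q\le\beta\}.\tag{2}$$
We think of $b$ as a remaining budget.

**Lemma 1.** If $v\to w$, then $\mathcal U_v\subseteq\mathcal U_w+\mathcal C$.

*Proof.* Let $(x,b)\in\mathcal U_v$, and let $y$ attain the minimum in (1) for $w$. Then $(x,b)=(y,U_w(y))+(x-y,\,b-U_w(y))$, and the last pair lies in $\mathcal C$. ∎

### 3.2 Dependence on the Speed Limit

The discretized Player moves slightly faster than the strategy it imitates. We therefore solve a slightly slower game, which costs little by the next lemma. Put $\Gamma=(2/\gamma)^{q+1}$.

**Lemma 2.** For $0\le\vartheta\le\gamma/2$, we have $C^*((1-\vartheta)\rho)\le(1+2\vartheta\Gamma)\,C^*$.

*Proof.* See Appendix A. ∎

## 4 Algorithmic Solution

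### 4.1 Chasing with Short Memory

A Player who always moves to the nearest feasible point ends at a composition of many projections, and there can be exponentially many such compositions. The next theorem shows that almost all of this history can be forgotten, at a small increase in mean speed.

**Theorem 1.** Let $H\ge2$ be an integer and let $\kappa\in(0,1]$. Put
$$L=\lceil\log_2(H/\kappa)\rceil,\qquad m=\lceil10^4L^2/\sqrt\kappa\rceil,\qquad k=500L^2m^2=O(L^6/\kappa).$$
A chaser starts at $p_0\in\mathbb R^d$. In round $s=1,\dots,H$ it receives a nonempty closed convex set $K_s$, which may depend on the past and satisfies $\operatorname{dist}(p_{s-1},K_s)\le1$. There is a randomized rule for choosing $p_s\in K_s$ with the following properties.

**(a)** The point $p_s$ is always obtained from $p_0$ by at most $k$ successive projections. Each is onto a set $K_{s'}^r$ with $s'\le s$ and $r\in\{0,1,\dots,2^L\}$, and moves the point by at most $k2^L$. The last is onto $K_s$. Besides $p_0$, the rule stores only $k$ such sets and $O(L)$ integers bounded by $\max\{k,H\}$.

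**(b)** Let $\mathcal F_s$ denote the past, including $K_s$ but excluding the random choice of round $s$. Then $p_s-p_{s-1}=g_s+f_s$, where
$$\big\|\mathbb E[g_s\mid\mathcal F_s]\big\|\le1+\kappa,\qquad \sum_{s=1}^H\mathbb E\|f_s\|\le1.$$

*Proof.* See Appendix B. ∎

The rule keeps one auxiliary point for each scale $2^j$. This point ignores requests that it misses by less than about $2^j$, so it moves rarely and has a short description. Occasionally the chaser jumps to the projection of one of these points and discards the finer history. These jumps create a mean drift of size $O(\sqrt\kappa)$. We allow them only when they have almost no component along the current motion, so the speed increases by only $O(\kappa)$.

### 4.2 Discretization Scheme

From now on, let
$$\kappa=\frac{\varepsilon}{10\Gamma},\qquad \rho'=(1-2\kappa)\rho.\tag{3}$$
Since $2\kappa\le\gamma/2$, Section 3 applies. We test whether a budget $B\in(0,T\rho^q]$ is sufficient. Divide all lengths by $B^{1/q}$, so that $B=1$ and $\rho\ge1/T$. Put
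$$\eta=\frac1{\lceil11T/\kappa\rceil},\qquad H=1+\frac{3T}{\eta},\qquad R=k2^L\eta,$$
where $L$ and $k$ are given by Theorem 1.

For each stage we keep a polyhedron $E_v\supseteq\mathcal U_v$, initially $\mathbb R^d\times[0,\infty)$. Its slices are $K_{v,b}=\{x:(x,b)\in E_v\}$.

A *letter* is a triple $(v,b,r)$ with $b\in\eta\mathbb Z\cap[0,2]$ and $r\in\eta\mathbb Z\cap[0,R]$. It acts on points by projection onto $K_{v,b}^r$. A *word* is a sequence of at most $k$ letters, applied in order to a *root* $p_0\in\mathbb R^d$. A word is *valid* if its slices are nonempty and each of its projections moves the point by at most $R$.

**Definition 1.** A *vertex* of the mesh is a triple $(v,p,b)$ such that $p$ is the endpoint of a valid word with last letter $(v,b,0)$. The vertex is *consistent* if $(p,b)$ is within distance $\eta$ of each of the *test sets*
$$Q_v\times\mathbb R,\qquad E_w+\mathcal C\quad(v\to w).$$

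The procedure REFINE starts from the initial polyhedra and repeats the following step until all vertices are consistent. It picks an inconsistent vertex $(v,p,b)$ and a test set $A$ at distance more than $\eta$ from $(p,b)$. With $a=P_A(p,b)$, it intersects $E_v$ with the halfspace
$$\{e:\langle(p,b)-a,\ e-a\rangle\le0\}.\tag{4}$$
It then recomputes the mesh. A cut can move many vertices, so termination needs proof.

**Lemma 3.** Throughout REFINE, each $E_v$ contains $\mathcal U_v$ and is closed under increasing $b$. The number of words and the number of cuts are both at most $(nT/\kappa)^{O(k)}$, for every root and in every dimension.

*Proof.* See Appendix C.1. ∎

### 4.3 Error Bounds for Discretization

Consistency on the mesh alone is enough to produce a strategy.

**Theorem 2.** Suppose that all vertices are consistent. Let $v_0$ be an initial stage with $\operatorname{dist}(p_0,K_{v_0,1})\le\eta$. Then the Player has a deterministic $\rho$-admissible strategy from $v_0$ of cost at most $(1+2\kappa)^q$. Each of its moves is computed with $(nT/\kappa)^{O(k)}$ operations.

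*Proof.* See Appendix C.2. ∎

It remains to search for the budget and the roots.

> **Algorithm 1.**
>
> 1. Set $B=T\min\{\rho,D\}^q$. Let $\widehat\pi$ start anywhere in the first body and always move to the nearest point of the requested body.
> 2. While $B>\zeta/2$:
>    - Rescale so that the budget $B/(1+\kappa)$ equals $1$.
>    - For each initial stage $v_0$, use the ellipsoid method as in Appendix C.3 to look for a root $p_0$ such that REFINE ends with $\operatorname{dist}(p_0,K_{v_0,1})\le\eta$.
>    - If some search fails, leave the loop. Otherwise replace $B$ by $B/(1+\kappa)$, and replace $\widehat\pi$ by the strategies of Theorem 2.
> 3. Return $\widehat\pi$ and $\widehat C=(1+2\kappa)^qB$.

**Theorem 3 (main theorem).** Let Assumptions 1–3 hold, let $\varepsilon\in(0,1/2]$ and $\zeta>0$, and put $\kappa=\frac{\varepsilon}{10}(\gamma/2)^{q+1}$. Algorithm 1 is deterministic. It returns a $\rho$-admissible strategy $\widehat\pi$ and a number $\widehat C$ with
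$$C^*\le C(\widehat\pi)\le\widehat C\le\max\{(1+\varepsilon)C^*,\ \zeta\}.$$
Every mesh has at most $N$ vertices and every polyhedron has at most $N$ inequalities, where
$$N=(nT/\kappa)^{O(\kappa^{-1}\log^6(T/\kappa))}$$
and the implied constant is absolute. The algorithm uses at most $d^2\log^2(2+D^q/\zeta)\,N$ operations, and each move of $\widehat\pi$ uses at most $N$. The remaining arithmetic is polynomial in these quantities.

*Proof.* See Appendix C.3. ∎

**Remark 1.** For fixed $\varepsilon,\gamma,q$, we have $N=(nT)^{O(\log^6(2T))}$. This bound involves neither $d$, nor $D$, nor the shapes of the bodies.

**Remark 2.** The mesh of [6] covers more general costs and reachable sets, and it is smaller when $d$ and $T$ are fixed and $\varepsilon\to0$. Unlike the policies of [6], the strategy $\widehat\pi$ is not Markov in the Player's position: it carries a probability vector with at most $N$ entries.

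## 5 Lower Bounds

The next theorem applies to any algorithm that accesses the bodies through their projection oracles, whatever other computation it performs.

**Theorem 4.** Let $n\ge2$ be even, let $T\ge2$, and let $d=nT/2$. Consider games with solid bodies and no reachability constraint. Suppose that, on every such game, a randomized algorithm returns a number in $[C^*,(1+\varepsilon)C^*]$ with probability at least $2/3$. Then it makes at least $\frac13n^{T/240}$ oracle calls in the worst case, in each of the following settings:

- **(a)** $c(x,y)=\|x-y\|^q$ for any $q\ge1$, and $\varepsilon\le1/(20T)$;
- **(b)** $c(x,y)=\|x-y\|_1$, and $\varepsilon\le1/5$.

*Proof.* See Appendix D. ∎

The horizon can be extended at no cost by appending stages whose body contains all the others. Hence, for $\varepsilon\le1/40$, every horizon $T\ge1/(20\varepsilon)$ and sufficiently high dimension, part (a) gives the lower bound $n^{\Omega(1/\varepsilon)}$. For fixed $q$ and $\gamma=1/2$, this matches the exponent in Theorem 3 up to a power of $\log(T/\varepsilon)$.

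The games in part (b) have a convex Lipschitz cost and $L_\Theta=0$, so they satisfy the assumptions of [6]. For $n=2$ they require $2^{\Omega(d)}$ calls at constant accuracy. Some restriction on the cost is therefore necessary in Theorem 3.

## 6 Conclusion

For powers of the Euclidean distance and ball-shaped reachable sets with a fixed margin, the aCBC game has a quasi-polynomial approximation scheme whose mesh size does not depend on the dimension. The exponent $1/\varepsilon$ is nearly optimal in the oracle model, and no such scheme exists there for the $\ell_1$ cost. Our constants are large, and we do not claim that the algorithm is practical. We leave open whether the logarithms in the exponent can be removed, and whether the result extends to other uniformly convex norms or to box-shaped reachable sets.

## Appendix A: Proof of Lemma 2

Let $(x_t)$ be an optimal $\rho$-admissible strategy. We define a slower strategy $(y_t)$ that follows it. Set $y_0=x_0$. At time $t$, let $o_t=P_{Q_{v_t}}y_{t-1}$, and obtain $y_t$ by moving from $o_t$ toward $x_t$ a distance $\min\{\gamma\rho/2,\|x_t-o_t\|\}$. By convexity and Assumption 3, this is a $(1-\gamma/2)\rho$-admissible strategy.

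Fix an Opponent path. Put $a_t=\|x_t-x_{t-1}\|$, $e_t=\|x_t-y_t\|$ and $I=\{t:e_t>0\}$. Since $x_t\in Q_{v_t}$,
$$\|o_t-x_t\|\le\|y_{t-1}-x_t\|\le e_{t-1}+a_t.$$
Hence $e_t\le e_{t-1}+a_t-\gamma\rho/2$ for $t\in I$. Summing over each maximal run of consecutive elements of $I$ gives $\sum_{t\in I}a_t\ge|I|\gamma\rho/2$. By Jensen's inequality,
$$|I|(\gamma\rho/2)^q\le\sum_ta_t^q\le C^*.$$

The two strategies take the same step at time $t$ unless $t\in I$ or $t-1\in I$. So the cost of $(y_t)$ is at most
$$C^*+2|I|\rho^q\le\big(1+2(2/\gamma)^q\big)C^*.$$
Let $\lambda=2\vartheta/\gamma\le1$. The strategy $(1-\lambda)x_t+\lambda y_t$ is $(1-\vartheta)\rho$-admissible. By convexity, its cost is at most $(1+2\lambda(2/\gamma)^q)C^*=(1+2\vartheta\Gamma)C^*$. ∎

## Appendix B: Proof of Theorem 1

### B.1 The Rule

Put $\mu=1/(4L)$, $\delta=\sqrt\kappa/2$ and $\tau_0=0$. For $1\le j\le L$, put
$$\tau_j=2^j,\qquad \ell_j=m^2\tau_j,\qquad r_j=20m\tau_j,\qquad \theta_j=\frac{\delta}{Lr_j}.$$
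The choice of $m$ gives
$$\delta r_j\ge4\tau_j,\qquad \ell_j\ge2L\tau_j,\qquad \theta_j\ell_j=\frac{\delta m}{20L}\ge250L,\qquad \sum_j\theta_j<1.\tag{5}$$

The rule keeps points $z_0,\dots,z_L$, all initially equal to $p_0$. In a round with request $K$, it uses two kinds of update.

- *Follow.* Replace $z_0$ by $P_Kz_0$. For each $j\ge1$ with $\operatorname{dist}(z_j,K)>(1+\mu)\tau_j$, replace $z_j$ by $P_{K^{\tau_j}}z_j$.
- *Reset at level $j$*, where $1\le j<L$. For each $i<j$, replace $z_i$ by $P_{K^{\tau_i}}z_j$.

A *$j$-epoch* is a maximal period containing no reset at level $j$ or higher. Thus the whole run is one $L$-epoch. The *age* of level $j$ is the number of follow updates so far in the current $j$-epoch.

Round $s$ has three steps.

1. Follow. Let $u$ be the displacement of $z_0$, so that $\|u\|\le1$. At the new positions, put $\alpha_j=\langle u,z_j-z_0\rangle$.
2. Call a level $j\in\{1,\dots,L-1\}$ *eligible* if its age is at least $L\tau_j$ and $\alpha_j\le2\delta r_j$. Reset at most one level, choosing each eligible level $j$ with probability $\theta_j$.
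3. If some level $j<L$ has age $\ell_j$, reset the highest such level. We call this reset *forced*.

The output is $p_s=z_0$. Let $g_s$ be the displacement of $z_0$ in steps 1 and 2, and let $f_s$ be its displacement in step 3.

A $j$-epoch contains at most $\ell_j$ follow updates. For $j<L$ this is due to step 3, and for $j=L$ it holds because $H\le\ell_L$. After every update,
$$\operatorname{dist}(z_j,K)\le(1+\mu)\tau_j\le2\tau_j.\tag{6}$$
After a reset at level $j$, the points $z_0,\dots,z_j$ lie in this order on the segment from $P_Kz_j$ to $z_j$. Together with (6), this shows that
$$\|z_i-z_{i-1}\|\le2\tau_i\quad\text{at the start of every $i$-epoch}.\tag{7}$$

### B.2 Supporting Results

**Lemma 4.** Let $y'$ lie on the segment from $y$ to $P_Ky$, and let $z'$ lie on the segment from $z$ to $P_Kz$. Put $\lambda=\|y'-y\|$ and $\lambda'=\|z'-z\|$. Then
$$\|y'-z'\|^2\le\|y-z\|^2+2(\lambda-\lambda')\big(\operatorname{dist}(z',K)-\operatorname{dist}(y',K)\big).\tag{8}$$
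If $y'\in K$, then also
$$\|y'-z'\|^2\le\|y-z\|^2-2\langle y'-y,\ z'-y'\rangle.\tag{9}$$

*Proof.* Expanding the square gives
$$\|y-z\|^2\ge\|y'-z'\|^2+2\langle y-y',y'-z'\rangle+2\langle z-z',z'-y'\rangle.$$
If $\lambda>0$, the unit vector $(y-y')/\lambda$ is a subgradient of $\operatorname{dist}(\cdot,K)$ at $y'$. So in every case
$$\langle y-y',y'-z'\rangle\ge\lambda\big(\operatorname{dist}(y',K)-\operatorname{dist}(z',K)\big).$$
Symmetrically,
$$\langle z-z',z'-y'\rangle\ge\lambda'\big(\operatorname{dist}(z',K)-\operatorname{dist}(y',K)\big).$$
This proves (8). If $y'\in K$, the last right-hand side is nonnegative, which gives (9). ∎

**Lemma 5.** Let $1\le j\le L$. During a $j$-epoch, each $z_i$ with $i\le j$ travels at most $31\ell_j$ in follow updates. Moreover, $\|z_j-z_0\|\le r_j$ at all times.

*Proof.* Fix $i\ge1$ and put $\Delta=\tau_i-\tau_{i-1}$. Then $\tau_i/2\le\Delta\le\tau_i$ and $\tau_{i-1}\le\Delta$.

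Consider a follow update, and let $\phi=\operatorname{dist}(z_i,K)-\operatorname{dist}(z_{i-1},K)$ at the new positions.

- If $z_{i-1}$ moves, it ends at distance $\tau_{i-1}$ from $K$. By (6), $\phi\le\Delta+\mu\tau_i\le(1+2\mu)\Delta$.
- If $z_i$ moves, it ends at distance $\tau_i$ from $K$. By (6), $\phi\ge\Delta-\mu\tau_{i-1}\ge(1-\mu)\Delta$.

Within an $i$-epoch, the points $z_{i-1}$ and $z_i$ change only by follow updates. Let $A$ and $A'$ be the lengths they travel in any initial part of the epoch. By (7) and (8),
$$0\le\|z_i-z_{i-1}\|^2\le4\tau_i^2+2\Delta\big((1+2\mu)A-(1-\mu)A'\big).\tag{10}$$
In particular,
$$(1-\mu)A'\le(1+2\mu)A+4\tau_i.\tag{11}$$

Now fix a $j$-epoch, and let $A_i$ be the length travelled by $z_i$ in its follow updates. Clearly $A_0\le\ell_j$. A level $h$ is reset only at age at least $L\tau_h$, so the epoch contains at most $\ell_j/(L\tau_h)$ resets at each level $h<j$. For $1\le i\le j$, it therefore splits into at most
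$$1+\frac{2\ell_j}{L\tau_i}\le\frac{3\ell_j}{L\tau_i}$$
$i$-epochs. Summing (11) over them gives
$$(1-\mu)A_i\le(1+2\mu)A_{i-1}+12\ell_j/L.$$
Since $\mu=1/(4L)\le1/4$, it follows that
$$A_i+16\ell_j\le(1+1/L)(A_{i-1}+16\ell_j).$$
Hence $A_i\le(17e-16)\ell_j\le31\ell_j$.

Inserting $A\le31\ell_i$ in (10) gives
$$\|z_i-z_{i-1}\|^2\le4\tau_i^2+93m^2\tau_i^2\le(10m\tau_i)^2.$$
Summing these distances over $i\le j$ yields $\|z_j-z_0\|\le20m\tau_j=r_j$. ∎

A reset at level $j$ moves $z_0\in K$ to $P_Kz_j$. Projections are nonexpansive, so by Lemma 5 *this jump has length at most $r_j$*.

### B.3 Proof of Part (a)

The *own projections* of $z_i$ are the projection made when a reset last overwrote it, if any, and the follow projections applied to it since. For $i<L$, these follow projections belong to one $(i+1)$-epoch.

For $i\ge1$, each follow projection has length more than $\mu\tau_i$. By Lemma 5, a point $z_i$ with $1\le i<L$ thus has at most
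$$1+\frac{31\ell_{i+1}}{\mu\tau_i}=1+248Lm^2$$
own projections. Likewise $z_L$ has at most $124Lm^2$, and $z_0$ has at most $1+\ell_1=1+2m^2$. The total over all the points is at most $249(L+1)Lm^2\le k$.

Suppose $z_i$ was last overwritten by a reset at level $j>i$. Its sequence of projections from $p_0$ is the sequence that $z_j$ had at that time, followed by the own projections of $z_i$. The former is still a prefix of the current sequence of $z_j$, because any reset that overwrites $z_j$ also overwrites $z_i$.

Consequently, every sequence has at most $k$ terms. It suffices to store the own projections, a level and a prefix length for each point, and the ages. A follow projection has length at most $31\ell_L$ by Lemma 5, and a reset projection has length at most $2\tau_L$ by (6). Both bounds are at most $k2^L$. Finally, the last projection applied to $z_0$ in round $s$ is onto $K_s$. ∎

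### B.4 Proof of Part (b)

*Mean step.* With the positions taken after step 1,
$$\mathbb E[g_s\mid\mathcal F_s]=u+\psi,\qquad \psi=\sum_{j\text{ eligible}}\theta_j(P_Kz_j-z_0).$$
We have $\|\psi\|\le\sum_j\theta_jr_j\le\delta$. For an eligible level, (5) and (6) give
$$\langle u,P_Kz_j-z_0\rangle\le\alpha_j+2\tau_j\le3\delta r_j.$$
Therefore $\langle u,\psi\rangle\le3\delta^2$, and
$$\|u+\psi\|^2\le1+7\delta^2\le(1+\kappa)^2.$$

*Forced resets.* We show that, with high probability, none occurs. Fix a level $j<L$ and an integer $s_0\ge0$ with $s_0+\ell_j\le H$. For $s>s_0$, let $G_s$ be the event that all of the following hold:

- a $j$-epoch starts just before round $s_0+1$;
- no level $j$ or higher is chosen in step 2 of rounds $s_0+1,\dots,s$;
- no forced reset occurs before round $s$.

With the positions taken after step 2 of round $s$, define
$$W_s=\mathbf 1_{G_s}\Big(4L+\frac{\|z_j-z_0\|^2}{r_j^2}\Big)\le5L.$$

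Let $s\ge s_0+L\tau_j$. Unless $G_{s-1}$ holds and round $s-1$ has no forced reset, we have $W_s=0$. So assume these two conditions, which are determined by $\mathcal F_s$. Level $j$ is then old enough to be eligible in round $s$. Three effects change $W$.

- By (9), step 1 adds at most $-2\alpha_j/r_j^2$.
- A reset at a level $i<j$ moves $z_0$ by at most $r_i$, and $\|z_j-z_0\|\le r_j$ both before and after it. These resets add at most $\sum_i2\theta_ir_i/r_j\le2\delta/r_j$ in expectation.
- A reset at level $j$ or higher sets $W$ to zero. If $j$ is eligible, this subtracts at least $4L\theta_j=4\delta/r_j$ in expectation.

The projection inequality gives $\langle u,P_Kz_j-z_0\rangle\ge0$ after step 1. By (6), it follows that $\alpha_j\ge-2\tau_j$, so the first effect is at most $4\tau_j/r_j^2\le\delta/r_j$. If $j$ is eligible, the expected change is thus at most $(1+2-4)\delta/r_j$. If $j$ is not eligible, then $\alpha_j>2\delta r_j$, and the expected change is at most $(-4+2)\delta/r_j$. Since $\delta/r_j=L\theta_j$ and $W_{s-1}\le5L$, in all cases
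$$\mathbb E[W_s\mid\mathcal F_s]\le(1-\theta_j/5)\,W_{s-1}.$$

By (5), this inequality applies in at least $\ell_j/2$ consecutive rounds up to round $s_0+\ell_j$. As $W_s\ge4L$ on $G_s$,
$$\mathbb P(G_{s_0+\ell_j})\le\tfrac54e^{-\theta_j\ell_j/10}\le\tfrac54e^{-25L}.$$

If the first forced reset occurs at level $j$ in round $s$, then $G_s$ holds with $s_0=s-\ell_j$. So a forced reset occurs with probability at most $\frac54LHe^{-25L}$, and in that case $\sum_s\|f_s\|\le Hr_L$. Using $H\le2^L$ and $m\le2\cdot10^4L^22^L$, we conclude that
$$\sum_s\mathbb E\|f_s\|\le5\cdot10^5L^3\,16^Le^{-25L}<1.\qquad∎$$

## Appendix C: Theoretical Results on Discretization

### C.1 Proof of Lemma 3

Call a set *upward closed* if it is closed under increasing $b$. Suppose that every $E_w$ is upward closed and contains $\mathcal U_w$, as is true initially.

The set $E_w+\mathcal C$ is then convex and upward closed. It is also closed, since it is the sum of $E_w$ and the compact set $\{(u,\beta)\in\mathcal C:\beta\le(\rho')^q\}$. By Lemma 1, every test set for $v$ contains $\mathcal U_v$. The halfspace (4) contains a nonempty upward closed test set. It is therefore upward closed and contains $\mathcal U_v$, so both invariants are preserved.

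Let $\Sigma$ be the number of letters, and put
$$\xi=\frac{\eta}{2k},\qquad J=1+\frac{(R+\eta)^2}{\xi^2}.$$
Both $\Sigma$ and $J$ are at most $(nT/\kappa)^{O(1)}$. There are at most $k\Sigma^k$ nonempty words.

*Claim.* For a word of length $h\le k$, the iterations at which it is valid can be partitioned into at most $J^h$ classes, such that within each class all its endpoints are within $h\xi$ of one center.

We use induction on $h$. For the empty word there is one class, with center $p_0$. Now append a letter to a word of length $h-1$. Fix a class of the shorter word, with center $o$, and keep only those iterations $\nu$ at which the longer word is valid.

Let $A_\nu$ be the set onto which the new letter projects at iteration $\nu$. These sets decrease with $\nu$. By validity,
$$\operatorname{dist}(o,A_\nu)\le R+(h-1)\xi\le R+\eta.$$
Split the class into at most $J$ parts according to the value of $\lfloor\operatorname{dist}(o,A_\nu)^2/\xi^2\rfloor$.

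Consider one part, and let $\nu_0$ be its first iteration. For every $\nu$ in this part, $P_{A_\nu}o\in A_{\nu_0}$. The projection inequality gives
$$\|P_{A_\nu}o-P_{A_{\nu_0}}o\|^2\le\operatorname{dist}(o,A_\nu)^2-\operatorname{dist}(o,A_{\nu_0})^2<\xi^2.$$
Since $P_{A_\nu}$ is nonexpansive, the new endpoint is within $(h-1)\xi+\xi$ of $P_{A_{\nu_0}}o$. This proves the claim.

Charge each cut to a word that produces the inconsistent vertex $(v,p,b)$. After the cut, $E_v$ is at distance more than $\eta$ from $(p,b)$. Every later endpoint $p'$ of that word satisfies $(p',b)\in E_v$, and hence $\|p'-p\|>\eta$. But two endpoints in one class differ by at most $2k\xi=\eta$. Each word is thus charged at most once per class, and there are at most $k(\Sigma J)^k$ cuts. ∎

### C.2 Proof of Theorem 2

We simulate the chaser of Theorem 1 with unit of length $\eta$, starting from the root. The Player will follow its expected position. Fix an Opponent path $(v_0,\dots,v_T)$.

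*The simulation.* At time $0$, give the chaser the set $K_{v_0,1}$. Call its response $y_0$, and set $b_0=1$. We maintain the invariant that $(v_t,y_t,b_t)$ is a vertex.

At time $t\ge1$, consistency provides $(y,b')\in E_{v_t}$ and $(u_t,\beta)\in\mathcal C$ with
$$\big\|(y_{t-1},b_{t-1})-(y,b')-(u_t,\beta)\big\|\le\eta.$$
Choose them by a fixed rule. Let $b_t$ be $b'$ rounded up to a multiple of $\eta$. Then $b_t\ge0$, and $y\in K:=K_{v_t,b_t}$ by upward closedness. Also $b_t+\|u_t\|^q\le b_{t-1}+2\eta$. Summing over time gives
$$b_t+\sum_{t'\le t}\|u_{t'}\|^q\le1+2T\eta\le2.\tag{12}$$

Put $h_t=\lfloor\|u_t\|/\eta\rfloor+2$. Then
$$\operatorname{dist}(y_{t-1},K)\le\|u_t\|+\eta\le h_t\eta\le\|u_t\|+2\eta\le3.$$
Give the chaser the $h_t$ sets
$$K^{(h_t-1)\eta},\ \dots,\ K^\eta,\ K.$$
Each is within $\eta$ of the chaser's previous position. Call the final response $y_t$. At most $1+3T/\eta=H$ rounds are used in total. After time $T$ we repeat the last set until round $H$.

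By Theorem 1(a), the point $y_t$ is the endpoint of at most $k$ projections, each of length at most $R$. Each is onto a slice with budget in $\eta\mathbb Z\cap[0,2]$, enlarged by a multiple of $\eta$ that is at most $(H+2^L)\eta\le R$. The last is onto $K_{v_t,b_t}$. So $(v_t,y_t,b_t)$ is a vertex. The same argument applies at time $0$.

*The strategy.* The law of $y_t$ depends only on $v_0,\dots,v_t$. Therefore
$$x_t=P_{Q_{v_t}}(\mathbb E\,y_t)$$
defines a deterministic strategy. Consistency gives $\operatorname{dist}(y_t,Q_{v_t})\le\eta$. Since the distance function is convex, $\|x_t-\mathbb E\,y_t\|\le\eta$.

Whether round $s$ belongs to time $t$ is determined by $\mathcal F_s$. Theorem 1(b) thus gives
$$\|\mathbb E\,y_t-\mathbb E\,y_{t-1}\|\le(1+\kappa)\eta\,\mathbb E\,h_t+\eta.$$
It follows that
$$\|x_t-x_{t-1}\|\le(1+\kappa)\,\mathbb E\|u_t\|+7\eta.\tag{13}$$

We have $\|u_t\|\le(1-2\kappa)\rho$ and $7\eta\le\kappa/T\le\kappa\rho$. So the right side of (13) is at most $\rho$, and the strategy is $\rho$-admissible. By (12), (13), and the inequalities of Minkowski and Jensen,
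$$\Big(\sum_t\|x_t-x_{t-1}\|^q\Big)^{1/q}\le(1+\kappa)(1+2T\eta)+7T\eta\le1+\kappa+11T\eta\le1+2\kappa.$$

*Computation.* The state of the simulation consists of the chaser's memory, the current stage and budget, and the number of rounds left in the current time step. By Theorem 1(a), it has $(nT/\kappa)^{O(k)}$ possible values. The Player propagates the law of this state exactly, round by round, and reads off $\mathbb E\,y_t$. ∎

### C.3 Proof of Theorem 3

We use the following guarantee of the ellipsoid method [17, Chapter 3], with bisection in place of it when $d=1$. Let a set $Z$ lie in a known ball of radius $R_0$. Suppose that each query point is answered by a halfspace that contains $Z$ and excludes that point. Then, after $O(d^2\log(2+R_0/\eta))$ queries, the method certifies that $Z$ contains no ball of radius $\eta$.

*Searching for a root.* Consider a trial budget, rescaled to $1$, and an initial stage $v_0$. Let $Z$ be the closed $\eta$-neighborhood of $\{x:(x,1)\in\mathcal U_{v_0}\}$. It lies in the ball of radius $D+\eta$ about any point of $Q_{v_0}$, with $D$ in the rescaled units.

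At each query $p_0$, run REFINE with root $p_0$. There are three cases.

- If $K_{v_0,1}$ is empty, then so is $Z$ by Lemma 3, and the search fails.
- If $\operatorname{dist}(p_0,K_{v_0,1})\le\eta$, the search succeeds.
- Otherwise, $p_0\notin K_{v_0,1}^\eta$, while $Z\subseteq K_{v_0,1}^\eta$ by Lemma 3. Projecting $p_0$ onto $K_{v_0,1}^\eta$ gives the required halfspace.

The search also fails if the query bound is reached. If $\min U_{v_0}\le1$, then $Z$ contains a ball of radius $\eta$, and the search cannot fail. So a failure proves that $C^*(\rho')$ exceeds the trial budget.

*Accuracy.* The initial strategy is $\rho$-admissible and costs at most the initial value of $B$. Every trial budget is at most $T\rho^q$, as Section 4.2 requires. By Theorem 2, the inequality $C(\widehat\pi)\le(1+2\kappa)^qB$ holds throughout.

Note that $2q+1\le2^{q+1}\le\Gamma$. If the loop ends with $B\le\zeta/2$, then $\widehat C\le e^{2q\kappa}\zeta/2\le\zeta$. Otherwise a search has failed, and Lemma 2 with $\vartheta=2\kappa$ gives
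$$\frac{B}{1+\kappa}<C^*(\rho')\le(1+4\kappa\Gamma)C^*.$$
In this case
$$\widehat C\le e^{(2q+1+4\Gamma)\kappa}C^*\le e^{5\Gamma\kappa}C^*=e^{\varepsilon/2}C^*\le(1+\varepsilon)C^*.$$

*Complexity.* Since $H=O(T^2/\kappa)$, we have $L=O(\log(T/\kappa))$ and $k=O(\kappa^{-1}\log^6(T/\kappa))$. An iteration of REFINE needs at most $n+2$ operations per word, because projection onto $K^r$ is immediate from projection onto $K$. By Lemma 3, a call to REFINE uses $(nT/\kappa)^{O(k)}$ operations and creates at most that many inequalities.

There are $O(\kappa^{-1}\log(2+TD^q/\zeta))$ trial budgets, all at least $\zeta/4$. Each trial needs $O(nd^2\log(2+TD^q/(\kappa\zeta)))$ calls to REFINE. Absorbing the factors polynomial in $n$, $T$ and $1/\kappa$ into $N$ gives the stated bound. ∎

## Appendix D: Proof of Theorem 4

*The games.* Put $M=T-1\ge T/2$. Write a point as $x=(x^{(1)},\dots,x^{(T)})$, with blocks in $\mathbb R^{n/2}$. Let $a_1,\dots,a_n$ be the signed coordinate vectors of $\mathbb R^{n/2}$. The graph is complete, with loops. Every initial body is $\{0\}$. For $1\le t\le M$, let
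$$Q_{(t,i)}=\Big\{x:\ \sum_{t'<t}\|x^{(t')}\|^2\le t-1,\quad x^{(t)}=a_i,\quad x^{(t')}=0\text{ for }t'>t\Big\}.$$
In the *base game*, every final body is
$$F=\Big\{x:\ \sum_{t\le M}\|x^{(t)}\|^2\le M,\quad x^{(T)}=a_1\Big\}.$$
For $\omega\in\{1,\dots,n\}^M$, put $a_\omega=(a_{\omega_1},\dots,a_{\omega_M},0)$. In *game $\omega$*, every final body is instead
$$F_\omega=\{x\in F:\ \langle x,a_\omega\rangle\le M/2\}.$$

*Their values.* Step $t$ must change block $t$ from $0$ to a signed coordinate vector. In the base game nothing else needs to change, so its value is $T$ for both costs.

In game $\omega$, let the Opponent visit $\omega_1,\dots,\omega_M$. Let $e_t$ be the part of step $t$ that lies in the blocks before $t$. The final constraint reads
$$M+\sum_t\langle e_t,a_\omega\rangle\le M/2.$$
Since $\|a_\omega\|=\sqrt M$ and $\|a_\omega\|_\infty=1$, it implies
$$\sum_t\|e_t\|\ge\sqrt M/2,\qquad \sum_t\|e_t\|_1\ge M/2.$$
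In setting (a), every step has length at least one, so the cost is at least
$$\sum_t\sqrt{1+\|e_t\|^2}\ge\sqrt{T^2+M/4}\ge T\Big(1+\frac1{17T}\Big).$$
In setting (b), the cost is at least $T+M/2\ge5T/4$. In both settings the value of game $\omega$ is strictly greater than $(1+\varepsilon)T$.

To make the bodies solid, replace each body $Q$ by $Q^r$ for a small $r>0$. The values converge as $r\to0$, so the strict gap persists. A projection onto $Q^r$ is computed from one projection onto $Q$. It therefore suffices to treat the oracles of the original bodies.

*Hiding the cut.* We show that, for fixed $y\in F$ and uniformly random $\omega$,
$$\mathbb P(y\notin F_\omega)\le n^{-M/120}.\tag{14}$$
The terms $\langle y^{(t)},a_{\omega_t}\rangle$ are independent, symmetric, and bounded in absolute value by $\|y^{(t)}\|$. Hoeffding's inequality bounds the probability in (14) by $e^{-M/8}$. This proves (14) for $n\le10^6$.

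For $n>10^6$, call a pair $(t,i)$ with $t\le M$ *heavy* if $\langle y^{(t)},a_i\rangle>1/4$. There are at most $16M$ heavy pairs. If $y\notin F_\omega$, then the heavy pairs among the $(t,\omega_t)$ contribute more than $M/4$ to $\langle y,a_\omega\rangle$. By the Cauchy–Schwarz inequality, there are at least $h=\lceil M/16\rceil$ of them. The probability of this event is at most
$$\binom{16M}{h}n^{-h}\le(256e/n)^h\le n^{-M/32},$$
which proves (14).

*Counting calls.* Suppose the algorithm makes at most $S$ calls. Run it on the base game and on game $\omega$ with the same random bits. If $P_Fx\in F_\omega$, then $P_{F_\omega}x=P_Fx$. So the two runs agree unless some answer for a final body in the base run lies outside $F_\omega$.

The base run is independent of $\omega$. By (14), the runs differ with probability at most $Sn^{-M/120}$. On the other hand, the ranges of correct outputs for the two games are disjoint, so the outputs must differ with probability at least $1/3$. Hence
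$$S\ge\tfrac13n^{M/120}\ge\tfrac13n^{T/240}.\qquad∎$$
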